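# Diffusion Learning near Weak Saddle-Points: Sharp Thresholds for Fast, Slow and No Escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vlaski and Sayed proved that, for a small enough step-size $\mu$, the diffusion strategy descends through the set $\mathcal H$ where the squared gradient norm is $O(\mu)$ and some curvature is at most $-\tau$. We determine how small $\mu$ must be relative to $\tau$. We keep their modeling conditions, fix the dimension and all constants, assume that the cost is bounded on $\mathcal H$, and set $\tau=\mu^\alpha$. Up to logarithms, the worst-case expected time to leave $\mathcal H$ is $1/(\mu\tau)$ for $0<\alpha<1/4$ and $1/(\mu\tau^4)$ for $1/4<\alpha<1/3$. It is exponential in a power of $1/\mu$ for $1/3<\alpha<1/(3-\gamma)$, where $\gamma\in(0,1]$ is the Hölder exponent of the noise covariance. Below this last threshold, an approximately second-order stationary point is reached in finite expected time. At and above it, the iterates can stay in $\mathcal H$ forever, although the noise variance along the descent direction is bounded away from zero. The upper bounds hold for every fixed network. The lower bounds use a single agent in the plane, with noise of rank one along the trajectory.

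## I. Introduction

A group of $N$ agents wishes to minimize

$$J(w)=\sum_{k=1}^N p_kJ_k(w),\qquad w\in\mathbb R^M, \tag{1}$$

where agent $k$ observes its non-convex cost $J_k$ only through stochastic gradients. In the diffusion strategy, each agent takes a gradient step and then averages over its neighbors:

$$\phi_{k,i}=w_{k,i-1}-\mu\widehat{\nabla J}_k(w_{k,i-1}),\qquad w_{k,i}=\sum_{l=1}^N a_{lk}\phi_{l,i}. \tag{2}$$

For $N=1$ this is stochastic gradient descent (SGD).

Vlaski and Sayed [1], [2] divide the points with $\|\nabla J\|^2=O(\mu)$ into two sets. The set $\mathcal H$ contains those where the Hessian has an eigenvalue at most $-\tau$, and $\mathcal M$ contains the rest. They prove expected descent within $O(1/(\mu\tau))$ iterations from $\mathcal H$, and deduce that $\mathcal M$ is visited in polynomial time.

Their conditions on the noise are unusually weak: a bounded fourth moment, a covariance that is Hölder with some exponent $\gamma$, and positive variance along the descent directions only. The tolerance $\tau$ is fixed while $\mu\to0$, so $\gamma$ disappears into the remainder terms.

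We ask how far the tolerance can be lowered at a given step-size. Writing $\tau=\mu^\alpha$, we find three transitions, shown in Table I. The last one is located by $\gamma$.

### A. Related Works

With vanishing step-sizes, noise along an unstable direction prevents convergence to a strict saddle-point [3]. Polynomial guarantees for variants of SGD appear in [4]–[7]. The closest is that of Fang, Lin and Zhang [7], who use a step-size of order $\tau^3$ and about $\tau^{-7}$ iterations. They assume Lipschitz sampled gradients and bounded noise that is dispersive in every direction. The sufficiency of $\mu\ll\tau^3$ is therefore known under those stronger conditions.

The negative results that we know of have other causes. The exponential lower bound of [8] concerns noise-free gradient descent. SGD can converge to a local maximum at which the noise vanishes [9]. The counterexample of [10] concerns subgradient steps with diminishing step-sizes. The exponential times in [11] come from barriers around local minima, and the lower bounds of [12] concern the gradient norm.

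Several of our tools are borrowed. Comparing two trajectories along the unstable direction, and converting displacement into descent, are ideas from [6], [7]. That noise can stabilize a system, or smooth a cost, is known from [13], [14]. We analyze our examples with perturbed test functions [15]. The permanent trap and the matching upper bound are both guided by the support theorem of Stroock and Varadhan [16].

This work makes three contributions. First, it identifies the exact exponent $1/(3-\gamma)$ at which second-order guarantees cease to exist under the conditions of [2]. Second, it shows that escape can already take exponential time for $\alpha>1/3$, with additive noise in two dimensions. Third, it finds the polynomial escape times up to logarithms, including a jump in their exponent at $\alpha=1/4$.

**Table I.** Worst-case expected time to leave $\mathcal H$, with $\tau=\mu^\alpha$ and $L=\log(1/\mu)$.

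| Range | Lower bound ($N=1$, $M=2$) | Upper bound (any fixed network) |
|---|---|---|
| $0<\alpha<1/4$ | $cL/(\mu\tau)$ | $CL/(\mu\tau)$ |
| $1/4<\alpha<1/3$ | $c/(\mu\tau^4)$ | $CL^6/(\mu\tau^4)$ |
| $1/3<\alpha<1/(3-\gamma)$ | $\exp(c\mu/\tau^3)$ | $\exp(\mu^{-3})$ |
| $\alpha\ge1/(3-\gamma)$ | $\infty$ | none |

## II. Review of the Setting

### A. Modeling Conditions

Assumptions 1–7 are those of [2]. Let $\mathcal F_i$ be generated by the iterates up to time $i$, and let $s_{k,i}=\widehat{\nabla J}_k(w_{k,i-1})-\nabla J_k(w_{k,i-1})$.

**Assumption 1 (Network).** The matrix $A=[a_{lk}]$ is nonnegative and primitive, and its columns sum to one. The weights satisfy $Ap=p$ and $\sum_kp_k=1$.

**Assumption 2 (Gradients).** Each $\nabla J_k$ is $\delta$-Lipschitz.

**Assumption 3 (Disagreement).** $\|\nabla J_k-\nabla J_l\|\le G$ everywhere, for all $k,l$.

**Assumption 4 (Noise moments).** Given $\mathcal F_{i-1}$, the $s_{k,i}$ have mean zero, are uncorrelated across agents, and satisfy $\mathbb E\{\|s_{k,i}\|^4\mid\mathcal F_{i-1}\}\le\sigma^4$.

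**Assumption 5 (Hessians).** Each $\nabla^2J_k$ is $\rho$-Lipschitz.

**Assumption 6 (Covariances).** The conditional covariance of $s_{k,i}$ is $R_k(w_{k,i-1})$, where $\|R_k(x)-R_k(y)\|\le\beta_R\|x-y\|^\gamma$.

We take $0<\gamma\le1$, since a larger exponent forces $R_k$ to be constant. Put $R=\sum_kp_k^2R_k$.

**Definition 1 (Sets).** For a fixed $\pi\in(0,1)$, let

$$\mathcal G=\Big\{w:\|\nabla J(w)\|^2\ge\frac{\mu\delta\sigma^2}{1-2\mu\delta}\Big(1+\frac1\pi\Big)\Big\}.$$

A point $w\notin\mathcal G$ belongs to $\mathcal H$ if $\lambda_{\min}(\nabla^2J(w))\le-\tau$, and to $\mathcal M$ otherwise.

**Assumption 7 (Noise along descent directions).** If $w\in\mathcal H$, then $v^{\mathsf T}R(w)v\ge\sigma_\ell^2$ for every unit vector $v$ in the negative eigenspace of $\nabla^2J(w)$. Here $0<\sigma_\ell\le\sigma$.

We add one condition, which plays the role of the initial optimality gap in [2].

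**Assumption 8 (Height).** $J^o=\inf J$ is finite, and $J\le J^o+\Delta$ on $\mathcal H$.

We fix $M$, $A$, $\alpha$ and all the constants above, and call a problem *admissible* if it satisfies Assumptions 1–8. Positive constants $c,C$ depend only on these data. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\mu\to0$ and are uniform over admissible problems. Throughout, $\tau=\mu^\alpha$, $L=\log(1/\mu)$, and $\mu$ is sufficiently small.

### B. Review of Results

As in [1], the centroid $w_{c,i}=\sum_kp_kw_{k,i}$ obeys

$$w_{c,i+1}=w_{c,i}-\mu\nabla J(w_{c,i})-\mu d_i-\mu s_{i+1}, \tag{3}$$

with $s_i=\sum_kp_ks_{k,i}$ and $d_i=\sum_kp_k(\nabla J_k(w_{k,i})-\nabla J_k(w_{c,i}))$. We study the times

$$\nu=\inf\{i:w_{c,i}\notin\mathcal H\},\qquad \nu_{\mathcal M}=\inf\{i:w_{c,i}\in\mathcal M\}\ge\nu.$$

We need the clustering argument of [1] in pathwise form. Let $S_i=\max_k\|\sum_la_{lk}s_{l,i}\|$. This variable is $\mathcal F_i$-measurable, $\|s_i\|\le S_i$, and $\mathbb E\{S_i^4\mid\mathcal F_{i-1}\}\le N\sigma^4$.

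At each step, the vector of deviations $w_{k,i}-w_{c,i}$ is multiplied by $(A^{\mathsf T}-\mathbb 1p^{\mathsf T})\otimes I$, which is a strict contraction in a suitable norm. The driving term is at most $C\mu(G+\delta\max_k\|w_{k,i}-w_{c,i}\|+S_{i+1})$. Let $D_i$ be that norm of the deviations, scaled so that $D_i\ge\max_k\|w_{k,i}-w_{c,i}\|$. For some $\vartheta<1$,

$$D_{i+1}\le\vartheta D_i+C_0\mu(1+S_{i+1}),\qquad\|d_i\|\le\delta D_i. \tag{4}$$

Write $\|\cdot\|_2$ and $\|\cdot\|_4$ for moment norms conditional on $\mathcal F_i$. Then (4) and Assumptions 4 and 6 give

$$\|D_{i+j}\|_4\le\vartheta^jD_i+C_1\mu, \tag{5}$$

$$\|\mathbb E\{s_{i+1}s_{i+1}^{\mathsf T}\mid\mathcal F_i\}-R(w)\|\le\beta_R(\|w_{c,i}-w\|+D_i)^\gamma. \tag{6}$$

If $w'=w-\mu(\nabla J(w)+u+x)$ with $u$ deterministic and $\mathbb Ex=0$, Assumption 2 gives

$$\mathbb EJ(w')\le J(w)-\frac\mu2\|\nabla J(w)\|^2+\frac\mu2\|u\|^2+\frac{\delta\mu^2}2\mathbb E\|x\|^2. \tag{7}$$

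We also use Freedman's inequality [17]. If martingale differences satisfy $|X_l|\le B$, and their conditional variances sum to at most $W$, then

$$\Pr\Big\{\max_j\Big|\sum_{l\le j}X_l\Big|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{2(W+Bx)}\Big). \tag{8}$$

## III. Escape from Saddle-Points

We cut the trajectory into pieces on which the Hessian is nearly constant. The three lemmas below assume $0<\alpha<1/2$.

**Definition 2 (Blocks).** Let $\lambda(w)=\max\{\tau,-\lambda_{\min}(\nabla^2J(w))\}$, a $\rho$-Lipschitz function with values in $[\tau,\delta]$. For a block starting at time $i$, write

$$w_j=w_{c,i+j},\quad\lambda=\lambda(w_0),\quad T=\Big\lceil\frac L{\mu\lambda}\Big\rceil,\quad e_j=-\mu\sum_{l=1}^j(s_{i+l}+d_{i+l-1}).$$

The block has a radius $\eta\in[\mu^{2/3},\lambda/L^2]$ determined by $w_0$. Its length $n$ is the first $j$ with $\|w_j-w_0\|>\eta$, capped at $T$. The block *exits* if $\|w_n-w_0\|>\eta$. We write $\mathbb B$ for the closed ball of radius $2\eta$ about $w_0$.

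Thus $w_{j+1}=w_j-\mu\nabla J(w_j)+e_{j+1}-e_j$, and every block has length at most $T_*=\lceil L/(\mu\tau)\rceil$. The first lemma says that a block fails to exit only if one linear functional of the perturbation is close to a prescribed value.

**Lemma 1 (Linearization).** *Let $w^\circ\in\mathcal H\cap\mathbb B$ and $H=\nabla^2J(w^\circ)$. Let $v$ be a unit eigenvector for the smallest eigenvalue $-\lambda^\circ$ of $H$. Put $q=1+\mu\lambda^\circ$ and $y_j=\sum_{l=1}^j(I-\mu H)^{j-l}(e_l-e_{l-1})$. There is a number $m$, determined by $w_0$ and $w^\circ$, such that a block that does not exit satisfies*

$$\Big|m+\sum_{l=1}^Tq^{-l}v^{\mathsf T}(e_l-e_{l-1})\Big|\le2\mu\eta+\frac C{LT}\sum_{j<T}q^{-j}\|y_j\|. \tag{9}$$

**Lemma 2 (Displacement).** *If $w_0\in\mathcal H$ and $D_i\le\mu^{1/4}$, the block exits with conditional probability at least a constant $c_0>0$.*

Displacement yields descent when the accumulated perturbation is small. We measure the descent at a nearby point, which removes fluctuations along directions of large positive curvature.

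**Lemma 3 (Descent at a nearby point).** *Let $0<r\le\eta/L^2$ and suppose that*

$$\max_{j\le n}\|e_j\|\le r/(4\sqrt M). \tag{10}$$

*Let $\|z-w_0\|\le r$ and $J(z)\le J^o+\Delta$. Then there is $z'$ with $\|z'-w_n\|\le0.9r$ such that $J(z)-J(z')$ is at least:*

*(i) $\lambda\eta^2/(32L)$, if the block exits;*

*(ii) $-36\lambda\eta^2/L^3$, if it does not;*

*(iii) $c\mu$, if it does not exit, $\mathbb B\subset\mathcal G$, and $\eta\le\sqrt{\mu/\lambda}$.*

*Proof of Lemmas 1–3:* Appendix A.

**Theorem 1 (Polynomial escape).** *Consider an admissible problem, with all agents started at the same point of $\mathcal H$.*

*(a) If $0<\alpha<1/4$, then $\mathbb E\nu\le CL/(\mu\tau)$.*

*(b) If $0<\alpha<1/3$, then $\mathbb E\nu\le CL^6/(\mu\tau^4)$.*

*Proof:* Appendix B.

The next theorem shows that the rates and both ranges are essentially optimal.

**Theorem 2 (Slow escape).** *There is a universal choice of the constants in Assumptions 2–8 with the following property. In each case below, for every small $\mu$, there is an admissible problem with $N=1$, $M=2$, additive noise $\pm(1,0)$ and a starting point in $\mathcal H$, such that:*

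*(a) $\mathbb E\nu\ge cL/(\mu\tau)$, if $0<\alpha<1/4$;*

*(b) $\mathbb E\nu\ge c/(\mu\tau^4)$, if $1/4<\alpha<1/3$;*

*(c) $\mathbb E\nu\ge\exp(c\mu/\tau^3)$, if $1/3<\alpha<1$.*

*Proof:* Appendix C.

As $\alpha$ crosses $1/4$, the exponent of $1/\mu$ jumps from $5/4$ to $2$.

## IV. Main Result

For $\alpha>1/3$, the noise accumulated over a block can be too large for (10). We show that it is nevertheless small enough with exponentially small probability, provided that the covariance varies slowly enough.

**Theorem 3 (Threshold for second-order guarantees).** *Let $0<\gamma\le1$.*

*(a) Let $0<\alpha<1/(3-\gamma)$. For every admissible problem, with all agents started at the same point of $\{J\le J^o+\Delta\}$,*

$$\mathbb E\nu_{\mathcal M}\le\exp(\mu^{-3}).$$

*(b) There is a single problem with $N=1$, $M=2$ and bounded noise, admissible for all small $\mu$ and all $\tau>0$, with the following property. For every small $\mu$ there is a starting point such that, for every $\tau\le\mu^{1/(3-\gamma)}$ and every realization of the noise, all iterates lie in $\mathcal H$.*

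*Proof:* Appendix D.

This does not contradict [2], where $\tau$ is fixed first. It quantifies the small step-size required there. In terms of exponents, a polynomial guarantee needs $\mu\lesssim\tau^3$, and any guarantee at all needs $\mu<\tau^{3-\gamma}$.

We do not determine the exact orders at $\alpha=1/4$ and $\alpha=1/3$, the logarithmic factor in Theorem 1(b), or the power inside the exponential. Theorem 1 bounds $\nu$ and not $\nu_{\mathcal M}$. Our lower bounds use degenerate noise, which Assumption 7 permits; they make no claim about uniformly positive definite covariances.

## V. A Planar Example

All lower bounds are built from one function:

$$P(Z,Y)=\tfrac12Y^2+\tfrac12\sin Y\sin Z-\tfrac1{32}\cos2Z. \tag{11}$$

Its third derivatives are bounded, $\|\nabla^2P\|\le2$, $|P_Z|\le1$, and $P_Y=Y+\frac12\cos Y\sin Z$. On the line $Y=0$,

$$\nabla^2P=\begin{pmatrix}\frac18\cos2Z&\frac12\cos Z\\ \frac12\cos Z&1\end{pmatrix}.$$

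This matrix has determinant $-1/8$ and largest eigenvalue at most $3/2$, so its smallest eigenvalue is at most $-1/12$. Since $\nabla^2P$ is $1$-Lipschitz in $Y$,

$$\lambda_{\min}(\nabla^2P)\le-1/20\quad\text{on the strip }|Y|\le1/30. \tag{12}$$

Everywhere in the plane, $P_{YY}\ge1/2$, $|P_{ZY}|\le1/2$ and $|P_{ZZ}|\le5/8$. A unit vector with $|v_Z|\le1/4$ therefore satisfies $v^{\mathsf T}\nabla^2Pv\ge\frac{15}{32}-\frac14-\frac1{16}>0$. Hence

$$v^{\mathsf T}\nabla^2Pv<0,\ \|v\|=1\quad\Longrightarrow\quad|v_Z|>1/4. \tag{13}$$

The same estimate applies if $P_{ZZ}$ is changed by at most $3/8$. Noise along the first axis thus satisfies Assumption 7.

For $w=(z,y)$, put $J_\ell(w)=\ell^3P(w/\ell)$. For $\ell\le1$ these costs have uniformly Lipschitz gradients and Hessians. On the scaled strip, $\|\nabla J_\ell\|\le2\ell^2$. The strip is therefore contained in $\mathcal H$ whenever $\ell\ge20\tau$ and $\ell^4=o(\mu)$.

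Only the oscillating force $\frac12\cos Y\sin Z$ can push $Y$ out of the strip, and we neutralize it in three ways:

- For $\alpha>1/4$, a gentle slope moves $Z$ fast enough to average the force out.
- For $\alpha>1/3$, the noise does the averaging, except on exponentially rare occasions.
- For $\alpha\ge1/(3-\gamma)$, Assumption 6 allows the noise direction to oscillate by an angle of order $\ell^3/\mu$. Its second-order effect offsets the force at every step, whichever sign the noise takes.

The examples extend to $M>2$ by adding noise-free quadratic coordinates. They extend to any $N$ with $A=p\mathbb 1^{\mathsf T}$ by giving all agents the same cost and giving agent 1 all of the noise, divided by $p_1$.

## Appendix A: Proof of Lemmas 1–3

Let $X$ be symmetric with $0\preceq X\preceq qI$ and $q\ge1$. Summation by parts in each eigendirection, with $e_0=0$, gives

$$\Big\|\sum_{l=1}^jX^{j-l}(e_l-e_{l-1})\Big\|\le2\sqrt M\,q^j\max_{l\le j}\|e_l\|. \tag{14}$$

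**Lemma 1.** We have $\lambda^\circ=\lambda(1+O(L^{-2}))$, so $q^{-T}\le2\mu$. Let $\Pi$ be the projection onto the ball of radius $\eta$ about $w_0$. The map $F(w)=\nabla J(\Pi w)-H\Pi w$ is $3\rho\eta$-Lipschitz. Define

$$\bar w_0=w_0,\qquad\bar w_{j+1}=\bar w_j-\mu H\bar w_j-\mu F(\bar w_j).$$

If the block does not exit, then $\nabla J(w_j)=Hw_j+F(w_j)$ for all $j\le T$. Since $\|I-\mu H\|=q$, the numbers $x_j=q^{-j}\|w_j-\bar w_j-y_j\|$ satisfy

$$x_j\le3\mu\rho\eta\sum_{l<j}(x_l+q^{-l}\|y_l\|).$$

As $3\mu\rho\eta T\le C/L\le1/2$, we obtain $\max_jx_j\le\frac C{LT}\sum_{l<T}q^{-l}\|y_l\|$.

Take $m=q^{-T}v^{\mathsf T}(\bar w_T-w_0)$. The left side of (9) equals $|m+q^{-T}v^{\mathsf T}y_T|$, which is at most $q^{-T}\|w_T-w_0\|+x_T$. ∎

**Lemma 2.** Apply Lemma 1 with $w^\circ=w_0$, and put $\omega=\sqrt{\mu/\lambda}=o(1)$. By (4) and (5),

$$\mu\sum_{l\ge1}q^{-l}\|d_{i+l-1}\|_2\le C\omega^2.$$

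Orthogonality of the noise terms then gives $\|q^{-j}y_j\|_2\le C\omega$. So the right side of (9) is $o(\omega)$ in mean square. Its left side differs from $|m+X|$ by $o(\omega)$ in mean square, where

$$X=-\mu\sum_{l=1}^Tq^{-l}v^{\mathsf T}s_{i+l}.$$

We may assume that the exit probability is at most $1/4$. Then, for each $l<T$, with probability at least $1/2$ we have $\|w_l-w_0\|+D_{i+l}\le\eta+\mu^{1/8}=o(1)$. By (6) and Assumption 7, $\mathbb E(v^{\mathsf T}s_{i+l+1})^2\ge\sigma_\ell^2/4$.

Thus $\mathbb EX=0$ and $\mathbb EX^2\ge c\omega^2$, while Burkholder's inequality gives $\mathbb EX^4\le C\omega^4$. Consequently, for every $m$,

$$\mathbb E(m+X)^2\ge c\omega^2,\qquad \mathbb E(m+X)^4\le C\big(\mathbb E(m+X)^2\big)^2.$$

The Paley–Zygmund inequality yields $\Pr\{|m+X|\ge c\omega\}\ge c$. Hence (9) fails, and the block exits, with probability at least $c-o(1)$. ∎

**Lemma 3.** Smoothness gives $\|\nabla J(z)\|^2\le2\delta\Delta$. Thus $\|w_1-w_0\|\le C\mu+r<\eta$, and $n\ge2$. Put

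$$\Lambda=\lambda+\frac1{\mu n},\qquad B=\nabla^2J(w_0)+\Lambda I.$$

Then $0\preceq I-\mu B\preceq(1-1/n)I$ and $\mu n\Lambda\le2L$. The argument is pathwise, so $B$ may depend on $n$. Define

$$u_0=w_0-z,\qquad u_{j+1}=(I-\mu B)u_j+e_{j+1}-e_j,\qquad z_j=w_j-u_j.$$

By (10) and (14), $\|u_j\|\le(1-1/n)^jr+r/2$. In particular $\|u_j\|\le3r/2$ and $\|u_n\|\le0.9r$. We take $z'=z_n$.

For $j<n$ we have $z_{j+1}=z_j-\mu\nabla J(z_j)+\mu\zeta_j$, where

$$\zeta_j=Bu_j-\nabla J(w_j)+\nabla J(z_j),\qquad\|\zeta_j\|\le(\Lambda+2\rho\eta)\|u_j\|\le3\Lambda r.$$

Smoothness and Young's inequality give

$$J(z_j)-J(z_{j+1})\ge\frac{\|z_{j+1}-z_j\|^2}{2\mu}-\mu\|\zeta_j\|^2. \tag{15}$$

Summing and applying Cauchy–Schwarz,

$$J(z)-J(z')\ge\frac1{\mu n}\Big(\frac12\|z'-z\|^2-36L^2r^2\Big).$$

If the block exits, then $\|z'-z\|\ge\eta/2$ and $\mu n\le2L/\lambda$, which proves (i). Otherwise $\mu n\ge L/\lambda$, which proves (ii).

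In case (iii), every $z_j$ lies in $\mathbb B\subset\mathcal G$, and $\|\zeta_j\|\le6\lambda r=o(\sqrt\mu)$. Each term (15) is then at least $c\mu^2$, and there are $T\ge1/(\mu\delta)$ terms. ∎

## Appendix B: Proof of Theorem 1

**Restarts.** Let $C_2=2C_1/(1-\vartheta)$. Suppose that whenever $w_{c,i}\in\mathcal H$ and $D_i\le C_2\mu$, the centroid leaves $\mathcal H$ within $n_*$ steps with conditional probability at least $p_*$. We claim that

$$\mathbb E\nu\le2n_*/p_*. \tag{16}$$

Put $X_k=D_{kn_*}/(C_1\mu)$. By (5), its conditional expected increment is always at most $1$, and is at most $-1$ when $D_{kn_*}>C_2\mu$. Hence $\mathbb 1\{\nu>kn_*\}(X_k+2/p_*)$ decreases in conditional expectation by at least $1$ on $\{\nu>kn_*\}$. Summing over $k$, with $X_0=0$, proves (16).

Now fix a time $i$ with $w_{c,i}\in\mathcal H$ and $D_i\le C_2\mu$. All blocks in this appendix have radius $\eta=\lambda/L^2$.

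**Part (a).** If the centroid stays in $\mathcal H$ throughout the block, then

$$\|w_n-w_0\|\le C\mu^{3/2}T+\max_{j\le T}\|e_j\|.$$

The first term is $O(L\sqrt\mu/\lambda)$, which is $o(\eta)$ because $\alpha<1/4$. By Doob's inequality and (5), the second has expectation $O(\mu\sqrt T+\mu^2T)=o(\eta)$. So the block exits without leaving $\mathcal H$ with probability $o(1)$. By Lemma 2, (16) applies with $n_*=T_*$ and $p_*=c_0/2$.

**Part (b).** Put

$$r=\tau/L^4,\qquad V(w)=\min_{\|u\|\le r}J(w+u),\qquad Q=\lceil C_3L^5/\tau^3\rceil,$$

with $C_3$ chosen below. Divide the next $n_*=QT_*$ steps into $Q$ windows of length $T_*$. Let $\mathcal E$ be the event that $D\le\mu^{1/4}$ throughout and that, in every window, all partial sums of $\mu(s+d)$ have norm at most $r/(12\sqrt M)$. A block meets at most two windows, so (10) holds for every block on $\mathcal E$.

To bound $\Pr(\mathcal E^c)$, replace $s$ by $s\mathbb 1\{\|s\|\le b\}$ with $b=r/(\mu L^2)$. In one window:

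- Some term is altered with probability at most $T_*\sigma^4/b^4$.
- The conditional means contribute at most $\mu T_*\sigma^4/b^3=o(r)$.
- The centered sums have increments at most $2r/L^2$. Their variance is at most $\mu^2\sigma^2T_*\le r^2/L^2$, because $\alpha<1/3$. By (8), they exceed any fixed multiple of $r$ with probability at most $Ce^{-cL^2}$.
- By (5), $\mu\sum\|d\|$ exceeds any fixed multiple of $r$ with probability at most $C(\mu^2T_*/r)^4$.

Also $\Pr\{D_{i+j}>\mu^{1/4}\}\le C\mu^3$ for each $j$. A union bound gives

$$\Pr(\mathcal E^c)\le L^C\big(\mu^3\tau^{-8}+\mu^4\tau^{-11}+\mu^2\tau^{-4}\big)+CQe^{-cL^2}=o(1).$$

Run at most $Q$ consecutive blocks. Start a new one only if all earlier blocks satisfied (10), the centroid is in $\mathcal H$, and $D\le\mu^{1/4}$. Let $Q'$ be the number started.

Give a block the score $\lambda^3/(32L^5)$ if it exits, and $-36\lambda^3/L^7$ otherwise. By Lemma 2, each score has conditional mean at least $c\tau^3/L^5$. By Lemma 3, a block satisfying (10) lowers $V$ by at least its score. So the scores of all but the last block sum to at most $\Delta$, and the last score is at most $1$. Taking expectations gives $\mathbb EQ'\le CL^5/\tau^3$, with $C$ independent of $C_3$.

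Choose $C_3$ so that $\Pr\{Q'=Q\}\le1/4$. On $\mathcal E$, remaining in $\mathcal H$ for $n_*$ steps forces $Q'=Q$. Thus (16) applies with $p_*=1/2$. ∎

## Appendix C: Proof of Theorem 2

Take $\ell=20\tau$, start at the origin, and let $s_i=\xi_i(1,0)$ with independent uniform signs $\xi_i$. Write

$$(Z,Y)=w/\ell,\qquad h=\mu\ell,\qquad t=\mu/\ell.$$

In parts (a) and (c) the cost is $J_\ell$. In part (b) it is $J_\ell-\varphi(200\ell^2z)$, where $\varphi$ is a fixed smooth, compactly supported function with $\varphi(x)=x$ on $[-1,1]$.

The added term changes the entry $P_{ZZ}$ of the scaled Hessian by $O(\ell^3)$. So (13) gives Assumption 7 with $\sigma_\ell=1/5$ in all three cases. On $\mathcal H$ we have $|Y|\le\frac12+C\sqrt\mu/\ell^2$, so $\ell^3Y^2=o(1)$ and Assumption 8 holds. The other assumptions are immediate.

**Part (a).** We have $\|\nabla J_\ell(w)\|\le2\ell\|w\|$ and $\sqrt\mu/\ell=o(\ell)$. Hence $\mathcal H$ contains a ball of radius $c\sqrt\mu/\ell$ about the origin. Moreover,

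$$\mathbb E\|w_{(i+1)\wedge\nu}\|^2\le(1+2h)^2\,\mathbb E\|w_{i\wedge\nu}\|^2+\mu^2,$$

so $\mathbb E\|w_{i\wedge\nu}\|^2\le(\mu/\ell)e^{4hi}$. Markov's inequality gives $\Pr\{\nu\le i\}\le C\ell e^{4hi}$. This tends to zero for $i=\lfloor\log(1/\ell)/(8h)\rfloor$, which proves (a).

The remaining cases rely on one lemma.

**Lemma 4 (Confinement).** *Suppose that $Y_0=0$, and that the following hold up to a stopping time no later than the first exit from $|Y|\le1/30$:*

$$|U_i-Y_i|\le\tfrac1{100},\qquad U_{i+1}=(1-h)U_i+hE_i+\beta_i\xi_{i+1},\qquad|E_i|\le\tfrac1{100}.$$

*Here $\beta_i$ is $\mathcal F_i$-measurable and $|\beta_i|\le\beta$. Then the probability that the strip is left at that stopping time, and within $n$ steps, is at most $2n\exp(-ch/\beta^2)$. If $\beta=0$, this event is impossible.*

*Proof.* Set $\beta_i=0$ from the stopping time on, and let $W_i=\sum_{l<i}(1-h)^{i-1-l}\beta_l\xi_{l+1}$. Solving the recursion gives $|Y_i|\le\frac2{100}+|W_i|$ up to the stopping time. An exit at time $i$ therefore requires $|W_i|>1/75$. The squared coefficients of $W_i$ sum to at most $\beta^2/h$. Apply the Azuma–Hoeffding inequality and sum over $i\le n$. ∎

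**Part (b).** Stop when the strip is left or $|z|>1/(200\ell^2)$. Before then the gradient is $O(\ell^2)=o(\sqrt\mu)$, so the iterate is in $\mathcal H$. Its next value is

$$Z'=Z+h(200-P_Z)-t\xi,\qquad Y'=Y-hP_Y.$$

Take $U=Y-\frac1{400}\cos Z$. Since $t^2/h=\mu/\ell^3\to0$, Taylor's formula gives the recursion of Lemma 4 with $\beta=t$ and

$$E=(U-Y)+\tfrac12(1-\cos Y)\sin Z-\tfrac1{400}P_Z\sin Z+o(1).$$

On the strip, $|E|\le1/100$.

Let $n=\lfloor10^{-5}/(\mu\ell^4)\rfloor$. As $h/t^2=\ell^3/\mu$ grows like a power of $1/\mu$, the bound in Lemma 4 is $o(1)$. Within $n$ steps, the drift moves $z$ by at most $201\mu\ell^2n<1/(400\ell^2)$. By Doob's inequality, the largest displacement due to the noise has expectation $O(\mu\sqrt n)=o(\ell^{-2})$. Hence $\Pr\{\nu>n\}\to1$.

**Part (c).** We make the computation slightly more general for later use. Suppose that $\varepsilon,t,\ell\to0$, with

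$$1-\tfrac1{200}\le\varepsilon t^2/h\le1. \tag{17}$$

Let the noise on the strip be $\xi\Sigma(Z,Y)$, where $\Sigma=(1,0)+O(\varepsilon)$. The scaled step is $-h\nabla P-t\xi\Sigma$. Define

$$U=Y-\varepsilon\cosh Y\sin Z. \tag{18}$$

For $|Y|\le1$, the function $U-Y$ and its derivatives up to order three are $O(\varepsilon)$. Since $\xi^2=1$, Taylor's formula gives

$$U'=(1-h)U-t\xi\,\nabla U^{\mathsf T}\Sigma+\frac h2\Big(\frac{\varepsilon t^2}h\cosh Y-\cos Y\Big)\sin Z+O\big(h(\varepsilon+t)\big). \tag{19}$$

On the strip, the third term is at most $h/200$ in absolute value. So Lemma 4 applies with $\beta=t\sup|\nabla U^{\mathsf T}\Sigma|$.

For part (c), take $\Sigma=(1,0)$ and $\varepsilon=h/t^2=\ell^3/\mu$. Then $\beta\le2t\varepsilon$, so $h/\beta^2\ge\mu/(4\ell^3)$. The strip lies in $\mathcal H$, and therefore $\Pr\{\nu\le n\}\le2n\exp(-c\mu/\tau^3)$ for all $n$. Since $\mu/\tau^3\to\infty$, the claim follows. ∎

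## Appendix D: Proof of Theorem 3

### Part (a)

Here $\alpha<1/2$. We use blocks of radius $\eta=\eta(w_0)$ and tolerance $r=r(w_0)$, where

$$\eta(w)=\min\Big\{\frac{\lambda(w)}{L^2},\sqrt{\frac\mu{\lambda(w)}}\Big\},\qquad r(w)=\frac{\eta(w)}{L^2},\qquad V(w)=\min_{\|u\|\le r(w)}J(w+u).$$

Then $c\sqrt\mu\le\eta\le\mu^{1/3}$, and

$$\mu^2T\eta^\gamma=o(r^2/L^2),\qquad\text{hence}\qquad\mu^2T=o(r). \tag{20}$$

Indeed, (20) asks that $L^7\mu/\lambda=o(\eta^{2-\gamma})$. This is clear if $\eta=\sqrt{\mu/\lambda}$. If $\eta=\lambda/L^2$, it follows from $\lambda\ge\tau$ and $\alpha(3-\gamma)<1$. This is where the threshold enters.

Put $b=\mu^{-1/3}$ and $D_*=2C_0\mu b/(1-\vartheta)$. By (4), the bound $D\le D_*$ persists as long as $S\le b$. Also put

$$c_1=\frac1{8\sqrt M\sigma^2},\qquad\epsilon=\frac{c_1\sigma_\ell^2}{24}.$$

In Steps 1 and 2 we condition on $\mathcal F_i$, and assume $D_i\le D_*$ and $V(w_0)\le J^o+\Delta$. The latter implies $\|\nabla J\|\le C$ on $\mathbb B$.

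**Step 1: Steering the noise.** Let $R_0=R(w_0)$. Fix vectors $\bar\theta_j$ with $\|\bar\theta_j\|\le Cr$ and $\mu\sum_{j<T}\|\bar\theta_j\|\le Cr$, and put $\bar e_j=-\mu R_0\sum_{l<j}\bar\theta_l$. We construct a probability measure $\mathbb Q\le2^T\Pr$ under which, with probability $1-o(1)$,

$$\max_{j\le n}\|e_j-\bar e_j\|\le2\epsilon r\qquad\text{and}\qquad D_{i+n}\le D_*. \tag{21}$$

Define a tracking error and a feedback by

$$f_j=-\mu\sum_{l=1}^js_{i+l}-\bar e_j,\qquad K=\frac{\mu L^2}{r^2},\qquad\theta_j=\bar\theta_j+Kf_j.$$

Let $n'$ be the smaller of $n$ and the first $j$ with $\|f_j\|>\epsilon r$. For $j<n'$ we have $b\|\theta_j\|=o(1)$.

Let $\mathcal B_j=\{S_{i+j+1}\le b\}$. Let $\bar s_j$ and $\widehat R_j$ be the mean and covariance of $s_{i+j+1}$ given $\mathcal F_{i+j}$ and $\mathcal B_j$. By the fourth-moment bound, $\mathcal B_j$ has conditional probability $1-O(b^{-4})$, the mean $\bar s_j$ is $O(b^{-3})=O(\mu)$, and conditioning changes the covariance by $O(b^{-2})$.

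Define the density of $\mathbb Q$ as the product, over $j<n'$, of

$$\frac{\mathbb 1_{\mathcal B_j}}{\Pr\{\mathcal B_j\mid\mathcal F_{i+j}\}}\Big(1+\theta_j^{\mathsf T}(s_{i+j+1}-\bar s_j)\Big). \tag{22}$$

Each factor has conditional mean one and lies in $[0,1+o(1)]$. Under $\mathbb Q$ we have $D\le D_*\le\eta$ up to time $n'$. So (6) gives

$$\|\widehat R_j-R_0\|\le\kappa:=C\eta^\gamma\qquad(j<n').$$

For $j<n'$ we can write $s_{i+j+1}=\bar s_j+\widehat R_j\theta_j+x_{j+1}$, where $x_{j+1}$ is a martingale difference under $\mathbb Q$. It has norm at most $2b$ and conditional covariance at most $2\widehat R_j\preceq2(R_0+\kappa I)$. Thus

$$f_{j+1}=(I-\mu KR_0)f_j-\mu\bar s_j-\mu(\widehat R_j-R_0)\theta_j-\mu x_{j+1}. \tag{23}$$

Since $\mu K\to0$, we have $0\preceq I-\mu KR_0\preceq I$. By (20), the two middle terms of (23) contribute in total at most

$$C\mu^2T+C\kappa r+\mu T\kappa Kr=o(r).$$

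Next fix $j\le T$ and a unit eigenvector $u$ of $R_0$ with eigenvalue $\omega$. The corresponding contribution of the last term is, up to sign,

$$\mu\sum_{l=1}^j(1-\mu K\omega)^{j-l}\,\mathbb 1\{l\le n'\}\,u^{\mathsf T}x_l.$$

Its increments are at most $2\mu b\le r/L^2$. By (20), its conditional variances sum to at most $2\mu/K+2\mu^2T\kappa\le3r^2/L^2$. So by (8) it exceeds $\epsilon r/(2\sqrt M)$ in absolute value with probability at most $2e^{-cL^2}$.

A union bound over the $MT$ choices shows that, with $\mathbb Q$-probability $1-o(1)$, $\|f_j\|\le\epsilon r$ for all $j\le n'$. On this event $n'=n$.

Finally, the conditional means of $S$ remain bounded under $\mathbb Q$. Hence (4) and (20) give

$$\mathbb E_{\mathbb Q}\,\mu\sum_{j<T}\|d_{i+j}\|\le C\mu(D_*+\mu T)=o(r).$$

Markov's inequality completes the proof of (21).

**Step 2: Progress in one block.** Call the block *successful* if it visits $\mathcal M$, or if it ends with $D_{i+n}\le D_*$ and $V(w_n)\le V(w_0)-\mu^{3/2}$. We show that

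$$\Pr\{\text{success}\mid\mathcal F_i\}\ge2^{-T-1}. \tag{24}$$

It suffices to obtain success with $\mathbb Q$-probability $1-o(1)$.

For each choice of $\bar e$ below, (21) implies (10). It also implies $w_n\in\mathbb B$, so $r(w_n)\ge0.9r$. Apply Lemma 3 with $z$ attaining $V(w_0)$. Since $\lambda\eta^2=\min\{\lambda^3/L^4,\mu\}$ and $\alpha<1/2$, the gains in (i) and (iii) both exceed $\mu^{3/2}$. There are three cases.

*Case 1: $\mathbb B\subset\mathcal G$.* Take $\bar\theta_j=0$. On (21), either (i) or (iii) applies.

*Case 2: $\mathbb B$ contains a point $w^\circ\in\mathcal H$.* Use the notation of Lemma 1. Choose $\varsigma\in\{-1,1\}$ with $\varsigma m\ge0$, and take

$$\bar\theta_j=-\varsigma c_1r\lambda^\circ q^{-j-1}v,\qquad\text{so that}\qquad\bar e_j=\varsigma c_1r(1-q^{-j})R_0v.$$

Assumptions 6 and 7 give $v^{\mathsf T}R_0v\ge\sigma_\ell^2/2$. Therefore

$$\varsigma\sum_{l=1}^Tq^{-l}v^{\mathsf T}(\bar e_l-\bar e_{l-1})=c_1r\,v^{\mathsf T}R_0v\,\frac{1-q^{-2T}}{1+q}\ge4\epsilon r.$$

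Suppose that (21) holds and the block does not exit. By summation by parts, replacing $\bar e$ with $e$ changes this sum by at most $2\epsilon r$. So the left side of (9) is at least $2\epsilon r$. By (14), its right side is at most $2\mu\eta+Cr/L=o(r)$, a contradiction. The block therefore exits, and (i) applies.

*Case 3: $\mathbb B$ meets $\mathcal M$ but not $\mathcal H$.* Take $\bar\theta_j=0$. Here $\lambda\le2\tau$, so $\eta/\sqrt\mu$ grows at least like a power of $1/\mu$. Hence $\|\theta_j\|\le\mu L^4/\eta=o(\sqrt\mu)$ for $j<n'$.

Let $n''$ be the smaller of $n'$ and the time of the first visit to $\mathcal M$. For $j<n''$ we have $w_j\in\mathcal G$. Under $\mathbb Q$, the bias $d_{i+j}+\bar s_j+\widehat R_j\theta_j$ is $o(\sqrt\mu)$, and the noise variance is at most $(1+o(1))\sigma^2$. By (7) and Definition 1, $J$ decreases by at least $c\mu^2$ per step in conditional expectation.

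Under $\mathbb Q$ these steps have length $O(\mu b)\le\eta$, so $w_{n''}\in\mathbb B$. Since $\mathbb B$ meets $\mathcal M$, the oscillation of $J$ on $\mathbb B$ is at most $C(\sqrt\mu\,\eta+\eta^2)\le C\mu/\lambda$. Optional stopping gives

$$\mathbb E_{\mathbb Q}n''\le C/(\mu\lambda)=o(T).$$

Thus, with probability $1-o(1)$, (21) holds, $n'=n$ and $n''<T$. The block then visits $\mathcal M$ or exits. This proves (24).

**Step 3: Repeated attempts.** Call time $i$ *ready* if $w_{c,i}\notin\mathcal G$ and $D_i\le D_*$. At a ready time outside $\mathcal M$, Assumption 8 gives $V\le J\le J^o+\Delta$. Since $V\ge J^o$, a run of $\lfloor\Delta\mu^{-3/2}\rfloor+1$ successful blocks must visit $\mathcal M$. By (24), $\mathcal M$ is visited within

$$n_*=(\lfloor\Delta\mu^{-3/2}\rfloor+1)T_*=o(\mu^{-3})$$

steps with conditional probability at least $4^{-n_*}$.

It remains to bound the waits for ready times. Let $X_i=J(w_{c,i})-J^o+\sqrt\mu D_i^2$. Relations (4) and (7) give

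$$\mathbb E\{X_{i+1}\mid\mathcal F_i\}-X_i\le-\frac\mu2\|\nabla J(w_{c,i})\|^2+\frac{\delta\sigma^2\mu^2}2-c\sqrt\mu D_i^2+C\mu^{5/2}.$$

This is always at most $C\mu^2$. It is at most $-c\mu^2$ when $i$ is not ready, because $\sqrt\mu D_*^2$ has order $\mu^{11/6}$. So the expected wait from time $i$ is at most $CX_i/\mu^2$.

Initially $X_0\le\Delta$, and each attempt starts with $X\le\Delta+1$. An attempt of $n_*$ steps and the following wait therefore last at most $C(n_*+\mu^{-2})$ in conditional expectation. The expected number of attempts is at most $4^{n_*}$. Hence

$$\mathbb E\nu_{\mathcal M}\le C(n_*+\mu^{-2})4^{n_*}\le\exp(\mu^{-3}).\qquad∎$$

### Part (b)

We place a trap for each range of step-sizes along its own horizontal line. For integers $j\ge j_0$, with $j_0$ large, put

$$\mu_j=(1-\tfrac1{200})^j,\qquad\ell_j=20\mu_j^{1/(3-\gamma)},\qquad\varepsilon_j=\ell_j^3/\mu_j=20^{3-\gamma}\ell_j^\gamma.$$

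Fix three smooth functions:

- $\chi$ equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.
- $\psi$ equals $\sinh$ on $[-1,1]$ and is supported in $[-2,2]$.
- $\omega$ is $1$-periodic, vanishes within $\frac18$ of the integers, and equals $1$ at distance at least $\frac14$ from them.

Define

$$J(z,y)=\sum_{j\ge j_0}\chi(y-j)J_{\ell_j}(z,y-j),\qquad g(z,y)=z+\sum_{j\ge j_0}\varepsilon_j\ell_j\,\psi\Big(\frac{y-j}{\ell_j}\Big)\cos\frac z{\ell_j}.$$

The noise is $s=\xi\nabla g+\xi'(0,\omega(y))$, with fresh independent uniform signs $\xi,\xi'$ at each step. This is SGD on the four equally likely smooth losses $J\pm g\pm\int_0^y\omega$.

**Admissibility.** The summands of $J$ have disjoint supports and uniformly bounded derivatives of orders zero to three. The noise is bounded. This gives Assumptions 1–5 and 8.

The summands of $g$ also have disjoint supports. Between points $w$ and $w'$, the gradient of the $j$th summand changes by at most

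$$C\varepsilon_j\min\{1,\|w-w'\|/\ell_j\}\le C\|w-w'\|^\gamma.$$

So the covariance $\nabla g\nabla g^{\mathsf T}+\operatorname{diag}(0,\omega^2)$ satisfies Assumption 6.

When $y$ is at distance at least $\frac14$ from the integers, the covariance is the identity. When $|y-j|\le\frac14$ with $j\ge j_0$, relation (13) gives $|v^{\mathsf T}\nabla g|\ge\frac14-C\varepsilon_j\ge\frac15$ for every unit direction $v$ of negative curvature. Elsewhere the Hessian vanishes. Thus Assumption 7 holds at every point of the plane, with $\sigma_\ell=1/5$.

**Trapping.** Given a small $\mu$, choose $j$ with $\mu_{j+1}<\mu\le\mu_j$, and start at $(0,j)$. Write $\ell=\ell_j$, $\varepsilon=\varepsilon_j$ and $(Z,Y)=(z,y-j)/\ell$. Since $\ell\ge20\tau$ and $\ell^4=o(\mu)$, the strip $|Y|\le1/30$ lies in $\mathcal H$.

On this strip the cost is $\ell^3P(Z,Y)$, and the noise is $\xi\Sigma$ with

$$\Sigma=(1-\varepsilon\sinh Y\sin Z,\ \ \varepsilon\cosh Y\cos Z).$$

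With $h=\mu\ell$ and $t=\mu/\ell$, we have $\varepsilon,t,\ell\to0$ and $\varepsilon t^2/h=\mu/\mu_j$. So (17) and (19) hold. The function $U$ in (18) has gradient

$$\nabla U=(-\varepsilon\cosh Y\cos Z,\ \ 1-\varepsilon\sinh Y\sin Z),$$

and hence $\nabla U^{\mathsf T}\Sigma=0$ identically. Lemma 4 applies with $\beta=0$. No sequence of signs takes the iterates out of the strip, so they remain in $\mathcal H$ forever. ∎
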